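# A Randomized Method That Sees Only the Most Violated Constraint Is Polynomial with $O(n^{1+\delta}\log m)$ Words of Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m\le 2^n$ suitably scaled linear inequalities in $n$ bounded variables. They are accessible only through a deterministic oracle that returns the most violated row at a given point. For every fixed $\delta>0$ we give a randomized algorithm which finds a point violating no constraint by more than $\varepsilon$, or correctly reports infeasibility. Its expected time is polynomial in $n$ and $\log(1/\varepsilon)$, and it stores $O(n^{1+\delta}\log m)$ words of $O(\log(n/\varepsilon))$ bits. The same bounds hold for minimizing a maximum of $m$ affine functions over a box with a first-order oracle. Woodworth and Srebro asked whether polynomially many queries are compatible with subquadratic memory. The answer is therefore positive for such functions with at most $2^{n^{1-c}}$ pieces, for any fixed $c>0$. General convex functions are not covered.

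## Introduction

The relaxation method [1,17] uses one row per iteration and keeps a few vectors, but it is not polynomial [12]. Khachian's method [13] is polynomial, but it keeps an $n\times n$ matrix. Drezner [11] combined features of the two for problems with bounded variables, and stressed how little core storage relaxation needs. We ask whether a method with nearly that little storage, shown only most violated rows, can have Khachian's guarantee.

The most violated row is a subgradient of the maximum violation, so this is a case of the memory question of Woodworth and Srebro [18]. The known results mostly point to a negative answer.

- Small memory forces a superlinear number of queries [9,16], already for maxima of polynomially many affine functions [16].
- With an arbitrary separation oracle and $\varepsilon\ge\exp(-n^{o(1)})$, nearly linear memory forces a power of $1/\varepsilon$ queries [7].
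- The recursive cutting-plane method [8] reduces storage by a factor $p$, at a cost exponential in $p$.

To our knowledge, no polynomial method with $n^{2-c}$ words was known in this model, even for $m=O(n)$. The small-space linear programming algorithm of [14] rereads the matrix at will. We cannot do this: to see a discarded row again, we need a point at which it is the most violated one, and a point takes as much storage as a row.

Our main observation is that one point can stand for many rows. We find a point near which the oracle's answers have a prescribed average. If this average is a random combination of $s$ independent rows, a counting argument shows that the answers contain roughly $s/\log m$ independent rows. These need not be the original rows, but they serve the same purpose. Repeating this compression, we store a metric in which the relaxation method is fast.

Several ingredients are borrowed. They are the averaging of perturbed maximizers [6], the use of successive regularized problems to make a gradient small [2], determinant growth as a measure of progress [3,10], merging by levels [4], and Macbeath regions [15].

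## The Problem and the Result

Consider the system

$$\theta_i(x)=a_i\cdot x-b_i\le 0\quad (i=1,\dots,m),\qquad x\in[-1,1]^n, \tag{1}$$

scaled by a common factor so that $\sum_j|a_{ij}|+|b_i|\le1$. Let $f=\max_i\theta_i$.

Given a rational $x$ in the box, the oracle returns the coefficients of a row with $\theta_i(x)\ge f(x)-\eta$. It gives the same answer whenever it is asked about the same point. There is no other access to the system. Storage means all working bits, including those used for computation between calls. Logarithms are to base 2.

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $n\ge2$, $2\le m\le2^n$ and $0<\varepsilon\le1/2$, and let $J$ be an integer with $1\le J\le\log n$. Put
$$\beta=\lceil C(\log(1/\varepsilon)+J\log n)\rceil,$$
and suppose $\eta\le2^{-\beta}$. There is a randomized algorithm which, given $n,m,\varepsilon,J$, either returns a point of the box with $f(x)\le\varepsilon$ or correctly reports that (1) is infeasible. It reads only $\beta$ binary digits of each coefficient, and never uses more than

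$$O\big(J^4\,n^{1+1/J}\,\log n\,\log(mn)\,\log(n/\varepsilon)\big) \tag{2}$$

bits of storage. Its expected number of oracle calls and bit operations is $n^{O(J)}(\log(1/\varepsilon))^{O(1)}$.

A fixed $J>1/\delta$ gives the statement in the abstract. The choice $J=\lfloor\log n\rfloor$ gives storage linear in $n$ up to the logarithmic factors in (2), with quasi-polynomial time. For comparison, writing down the answer may already take order $n\log(1/\varepsilon)$ bits.

**Corollary:** Under the same assumptions and within the same bounds, $f$ can be minimized over the box to within $\varepsilon$.

**Proof:** Bisect on $\lambda\in[-1,1]$, applying Theorem 1 with tolerance $\varepsilon/4$ to the rows $(\theta_i-\lambda)/2$. Each run either shows $\min f>\lambda$ or finds a point with $f\le\lambda+\varepsilon/2$. Stop when the interval has length at most $\varepsilon/2$. ∎

We now prepare the proof of Theorem 1. Put $d=n+1$. By adding unused variables we assume that $d$ exceeds a suitable constant. We also take $\varepsilon$ to be a power of two.

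Truncate each coefficient toward zero after $\beta$ digits, add $\varepsilon/2$ to each $b_i$, and halve each row. The new system is feasible if the old one is, and a new violation of at most $\varepsilon/8$ means an old violation of at most $\varepsilon$. After renaming $\varepsilon/8$ as $\varepsilon$, we may thus assume that the coefficients are dyadic with $O(\beta)$ bits and that $\eta\le2d\,2^{-\beta}$.

We use the parameters

$$W=d^{11J},\qquad Z=W^4/\varepsilon,\qquad k=\lceil d^{1/J}\rceil,$$
$$\mu=\log(m+2n+2),\qquad h=7\log W,\qquad B=\lceil kh(\mu+h)\rceil .$$

Since $\mu\le d$ and $h\le77\log^2d$, we have $B\le d^3$. Taking $C$ large makes $2^{-\beta}$ smaller than any required fixed power of $1/Z$. We write $|u|$ for the Euclidean norm and $\|u\|_Q=(u^TQu)^{1/2}$.

## Normalized Rows

We work in the polyhedron of points $(z,t)\in\mathbb R^d$ satisfying

$$a_i\cdot z-b_it\le4,\qquad \pm z_j-t\le0,\qquad -t\le-1,\qquad 0\le1. \tag{3}$$

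A point of (3) with $t\ge4/\varepsilon$ yields the required $x=z/t$. If $x^*$ solves (1), then every row $p\cdot v\le q$ of (3) has $p\cdot(x^*,1)\le0$.

A *base point* is a point $e=(z,t)$ whose coordinates are multiples of $2^{-\beta}$, with $t<4/\varepsilon$ and all slacks in (3) at least $\varepsilon/8$. Its slacks are then at most $8/\varepsilon$.

Fix a base point. For each row of (3), put $\hat c=p/(q-p\cdot e)$. Let $c$ be the same vector with the factor $1/(q-p\cdot e)$ rounded up to a multiple of $2^{-\beta}$. Thus $c$ is $\hat c$ times a number in $[1,2]$. The vectors $c$ form a set $\mathcal C$ which contains $0$ and has at most $2^\mu$ members. Define

$$\gamma(u)=\max_{c\in\mathcal C}c\cdot u,\qquad \nu(u)=\max_{c\in\mathcal C}|c\cdot u|.$$

A positive definite matrix $H$ is a *frame* at $e$ if

$$\nu(u)\le\|u\|_H\le W^2\nu(u)\quad\text{for all }u. \tag{4}$$

The left inequality says that $\|c\|_{H^{-1}}\le1$ for all $c\in\mathcal C$. The bounds on the slacks and the rows $\pm z_j-t\le0$ give $\varepsilon|u|/(8\sqrt d)\le\nu(u)\le32|u|/\varepsilon$. Every frame therefore satisfies

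$$|u|/Z\le\|u\|_H\le Z|u|. \tag{5}$$

**Lemma 1:** Given $e$ and a vector $u$ with dyadic coordinates of $O(\beta)$ bits, one can compute $G(u)\in\mathcal C$ with

$$G(u)\cdot u\ge\gamma(u)-Z^{-16}|u|. \tag{6}$$

This takes at most $\beta$ oracle calls, polynomial time and $O(d\beta)$ bits. The result depends only on $e$ and $u$.

**Proof:** Put $G(0)=0$. For $u\ne0$, perform $\beta$ bisection steps on $[0,16|u|_\infty/\varepsilon]$, an interval containing $\max\hat c\cdot u$. Keep a row whose value $\hat c\cdot u$ is at least the lower endpoint, starting with the zero row.

At a midpoint $\lambda$, form $(z',t')=e+u/\lambda$. Check the explicitly known rows of (3). If they hold, then $z'/t'$ is in the box, and we also check the row that the oracle returns there. A violated row has $\hat c\cdot u>\lambda$, so we keep it and raise the lower endpoint.

If no violated row is found, we lower the upper endpoint. In this case no row of (3) is violated by more than $\eta t'$. Since $\lambda t'\le4\lambda/\varepsilon+|u|$, every row satisfies
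$$\hat c\cdot u\le\lambda+8\eta\lambda t'/\varepsilon\le\lambda+O(\eta\varepsilon^{-3})|u|.$$
The errors from the oracle, the bisection and the rounding of $\hat c$ total $O(d2^{-\beta}\varepsilon^{-3})|u|$, which gives (6). ∎

Our matrices will never be stored. Their entries will be recomputed when needed, and the following standard fact (compare [14]) lets us work with them.

**Lemma 2:** Let a subroutine supply the entries of a matrix of order $O(d)$, as $O(\beta)$-bit integers over a common $O(\beta)$-bit denominator. Its determinant can be computed exactly with $(d\beta)^{O(1)}$ operations and subroutine calls, and $O(d\beta)$ further bits.

**Proof:** Clear the denominator and use Berkowitz's recurrence [5] modulo a prime. It extends the characteristic polynomial of a leading block $A'$ to the next block. For this it uses the new diagonal entry and the numbers $r^T(A')^js$, where $r$ and $s$ are the bordering row and column. These numbers come from repeated matrix-vector products, so only $O(d)$ residues are stored.

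The determinant has $O(d\beta)$ bits. Run through the first $O(d\beta)$ primes, combining the results one at a time by Chinese remaindering. ∎

By Cramer's rule we can therefore compute $Q^{-1}v$ to $\beta$ binary places. We can also compute squared distances to spans exactly in the norm $\|\cdot\|_{Q^{-1}}$. Such a squared distance is a ratio of Gram determinants, and

$$\det(V^TQ^{-1}V)=\Big|\det\begin{pmatrix}Q&V\\V^T&0\end{pmatrix}\Big|\Big/\det Q .$$

## Storing Many Rows in One Point

The next lemma uses a frame to find a key. The frame is not needed to read the key afterwards, which will allow us to discard old frames.

**Lemma 3:** Let $H$ be a frame supplied as in Lemma 2. Let $g\in\operatorname{conv}\mathcal C$ have $O(\beta)$-bit coordinates over a common denominator. With $(W\beta)^{O(1)}$ operations and calls, and $O(d\beta)$ further bits, a randomized procedure produces a *key* of $O(d\beta)$ bits.

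The key determines $N=(W\beta)^{O(1)}$ integer points $u_1,\dots,u_N$, each computable from the key and its index alone. With probability at least $1/2$,

$$\Big\|\frac1N\sum_{i=1}^NG(u_i)-g\Big\|_{H^{-1}}\le W^{-4}. \tag{7}$$

**Proof:** Write $\|\cdot\|$ for $\|\cdot\|_H$. Write $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ for the norm and inner product of $H^{-1}$. Put

$$\alpha=W^{-4},\quad T=\lceil\log(32Z^4/\alpha^2)\rceil,\quad \kappa=\frac{\alpha}{4T},\quad N=\lceil512T/\kappa^2\rceil\le Z^3 .$$

Take a prime in $(N,2N]$, and let $r$ be its least power exceeding $Z^{12}$.

*Smoothing.* Let $\zeta$ be uniform on $[-r/2,r/2]^d$, and put
$$F(y)=\mathbb E\,\gamma(y+\zeta)-g\cdot y .$$
This function is convex, and $F(0)\le Z^2r$. It is nonnegative because $\gamma(u)\ge g\cdot u$ and $\mathbb E\zeta=0$. Also
$$\nabla F(y)+g=\mathbb E\nabla\gamma(y+\zeta)\in\operatorname{conv}\mathcal C.$$
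The laws of $y+\zeta$ and $y'+\zeta$ have total variation distance at most $|y-y'|_1/r$. By (5),

$$\|\nabla F(y)-\nabla F(y')\|_*\le\Lambda\|y-y'\|,\qquad \Lambda=2Z^2/r. \tag{8}$$

*Sampling.* A *sample at $y$* is the vector $S=G(\hat y+z)-g$. Here $\hat y$ is an integer vector within 1 of $y$ in each coordinate, so $\|\hat y-y\|\le Z^2$, and we take $\hat y=y$ if $y$ is integral. The vector $z$ is uniform on the integer points of the cube. Since $r$ is odd, we may regard $z$ as $\zeta$ rounded to the nearest integer point.

Suppose $\|y\|\le80Z^4r$, so that $|\hat y+z|\le Z^6r$. By (6), the row $c=G(\hat y+z)$ satisfies
$$c\cdot(\hat y+\zeta)\ge\gamma(\hat y+\zeta)-\sigma,\qquad \sigma=Z^2+Z^{-10}r .$$
Since $\gamma(u)\ge c\cdot u$ for all $u$, taking expectations gives
$$F(y')\ge F(\hat y)+\mathbb ES\cdot(y'-\hat y)-\sigma\quad\text{for all }y'.$$
Comparison with the quadratic upper bound implied by (8) gives $\|\mathbb ES-\nabla F(\hat y)\|_*^2\le2\Lambda\sigma\le8Z^{-8}$. Hence

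$$\|\mathbb ES-\nabla F(y)\|_*\le3Z^{-4}+\Lambda Z^2\le1/N. \tag{9}$$

*The procedure.* Let $\lambda_t=2^{-t}\cdot16Z^2r/\alpha^2$, so that $1/2\le\Lambda\lambda_T\le1$. Start with $y_0=0$. For $t=0,\dots,T-1$, do the following.

Step 1: Set $\pi_0=0$.

Step 2: For $i=0,\dots,N-1$, take a fresh sample $S_{i+1}$ at $y_t-\lambda_tH^{-1}\pi_i$. Let $\pi_{i+1}$ be the average of $S_1,\dots,S_{i+1}$.

Step 3: Let $y_{t+1}$ be an integer vector within 1 of $y_t-\lambda_tH^{-1}\pi_N$ in each coordinate.

Only $y_t$ and the exact sum of the samples are kept. Since $\|\pi_i\|_*\le2$, all points used have norm at most $5\lambda_0\le80Z^4r$. Thus (9) always applies.

*One stage.* Let $x_t$ minimize $F(x)+\|x-y_t\|^2/(2\lambda_t)$, and put $p_t=\nabla F(x_t)$. Then $x_t=y_t-\lambda_tH^{-1}p_t$. Monotonicity of $\nabla F$ gives
$$\big\langle\nabla F(y_t-\lambda_tH^{-1}\pi_i)-p_t,\ \pi_i-p_t\big\rangle_*\le0 .$$
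We also have
$$(i+1)(\pi_{i+1}-p_t)=i(\pi_i-p_t)+(S_{i+1}-p_t),$$
where $\|\pi_i-p_t\|_*\le2$ and $\|S_{i+1}-p_t\|_*\le2$. Squaring and using (9),
$$(i+1)^2\,\mathbb E\|\pi_{i+1}-p_t\|_*^2\le i^2\,\mathbb E\|\pi_i-p_t\|_*^2+4i/N+4 .$$
Thus $\mathbb E\|\pi_N-p_t\|_*^2\le6/N$. By Markov's inequality, $\|\pi_N-p_t\|_*\le\kappa/4$ except with probability $1/(4T)$. So with probability at least $3/4$, every stage satisfies

$$\|y_{t+1}-x_t\|\le\kappa\lambda_t/4+Z^2\le\kappa\lambda_{t+1}. \tag{10}$$

*All stages.* Assume (10). Convexity gives $\lambda_0\|p_0\|_*^2\le F(0)-F(x_0)\le Z^2r$, so $\|p_0\|_*\le\alpha/4$.

Put $q_t=H(y_{t+1}-x_t)/\lambda_{t+1}$, so that $\|q_t\|_*\le\kappa$. Monotonicity between $x_t$ and $x_{t+1}$ reads
$$\langle p_{t+1}-p_t,\ p_{t+1}-q_t\rangle_*\le0.$$
This places $p_{t+1}$ in the ball with diameter $[p_t,q_t]$, and hence $\|p_{t+1}\|_*\le\|p_t\|_*+\kappa$. By (8) and (10),
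$$\|\nabla F(y_T)\|_*\le\|p_{T-1}\|_*+\Lambda\kappa\lambda_T\le\alpha/4+T\kappa=\alpha/2 .$$

*The key.* It consists of $y_T$ and two independent uniform vectors $s,s'\in\{0,\dots,r-1\}^d$. Define, coordinatewise,
$$u_i=y_T+\big((s+is')\bmod r\big)-(r-1)/2 .$$
Differences of distinct indices are invertible modulo $r$. The vectors $G(u_i)-g$ are therefore pairwise independent samples at $y_T$.

By (9), their mean has norm at most $\alpha/2+1/N\le3\alpha/4$. Each has variance at most 1. Their average thus differs from the mean by more than $\alpha/4$ with probability at most $16/(N\alpha^2)\le1/4$. This proves (7). ∎

## Merging Packets of Rows

Let $Q$ be positive definite, and measure distances between rows in $\|\cdot\|_{Q^{-1}}$. A sequence of rows is *$a$-separated over $Q$* if each row is at distance at least $a$ from the span of its predecessors.

To *sieve* a list at threshold $a$, scan it and keep a row if its distance from the span of those already kept is at least $a$. At most $d$ rows are kept, and we store only their indices. They are $a$-separated, and every row of the list is within $a$ of their span.

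Put $\omega_j=d^{4j}$. A *packet of level $j$ over $Q$* describes a sequence of at least $k^j$ rows of $\mathcal C$ which is $(1/\omega_j)$-separated over $Q$. At level 0 the description is one row written out. At higher levels it is a key with at most $d$ indices.

A packet takes $O(d\beta)$ bits. Its rows can be regenerated from the packet, the base point and the oracle. Its *matrix* is $M=\omega_j^2\sum cc^T$, summed over its rows. We have

$$\det(Q+M)\ge2^{k^j}\det Q. \tag{11}$$

To see this, add the vectors $v=\omega_jc$ one at a time, and let $V$ hold those already added. Each addition multiplies the determinant by
$$1+v^T(Q+VV^T)^{-1}v=1+\min_\xi\big(\|v-V\xi\|_{Q^{-1}}^2+|\xi|^2\big)\ge2 .$$

**Lemma 4:** Let $H$ be a frame and let $Q\succeq W^{-6}H$, both supplied as in Lemma 2. Suppose we have $B$ packets of level $j<J$ with matrices $M_1,\dots,M_B$, the $i$-th being a packet over $Q+M_1+\dots+M_{i-1}$. Then $j+1<J$. Moreover, a single packet of level $j+1$ over $Q$ can be found with $(W\beta)^{O(1)}$ expected operations and calls, and $O(d\beta)$ further bits.

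**Proof:** All distances are in $\|\cdot\|_{Q^{-1}}$. In this norm, members of $\mathcal C$ have length at most $W^3$. Put $a=1/\omega_{j+1}$.

The packets contain at most $Bd\le d^4$ rows. Sieve them at threshold $d^2a=1/(d^2\omega_j)$, obtaining $c_1,\dots,c_s$.

We first show that $s$ is large. Let $M=\sum M_i$. The eigenvalues of $Q^{-1}M$ sum to at most $d^4\omega_j^2W^6\le W^7-1$. All rows are within $d^2a$ of an $s$-dimensional subspace, so the eigenvalues other than the largest $s$ sum to at most $d^4\omega_j^2(d^2a)^2=1$. With (11), this gives
$$Bk^j\le\log\det(I+Q^{-1}M)\le sh+2,$$
and therefore

$$s\ge k^{j+1}(\mu+h)-1. \tag{12}$$

Since $s\le d\le k^J$, it follows that $j+1<J$.

Now consider the $2^s$ *targets*
$$g_\xi=\frac1d\sum_{i=1}^s\xi_ic_i,\qquad \xi\in\{0,1\}^s .$$
They lie in $\operatorname{conv}\mathcal C$, because $0\in\mathcal C$. Looking at the last index at which two choices of $\xi$ differ, we see that distinct targets are at least $da$ apart.

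Let $t=k^{j+1}-1$. Call a target *bad* if it is within $2a$ of a subspace spanned by at most $t$ members of $\mathcal C$. There are at most $2^{t\mu}$ such subspaces.

Project onto one such subspace the targets that lie within $2a$ of it. The projections are at least $(d-4)a\ge2a$ apart, and lie in a ball of radius $W^3$ and dimension at most $t$. By comparing volumes, their number is at most $(1+W^3/a)^t\le2^{th}$. There are thus at most $2^{t(\mu+h)}$ bad targets in all. By (12), this is at most half of the targets.

The merge is performed as follows.

Step 1: Choose a uniformly random target $g$.

Step 2: Apply Lemma 3 to $g$, and sieve $G(u_1),\dots,G(u_N)$ at threshold $a$.

Step 3: If at least $k^{j+1}$ rows are kept, return the key and their indices. Otherwise go to Step 1.

With probability at least $1/4$, the target is not bad and (7) holds. The average of the $G(u_i)$ is then within $W^3W^{-4}\le a$ of $g$. This average is also within $a$ of the span of the kept rows. If at most $t$ rows were kept, $g$ would be bad. Each attempt therefore succeeds with probability at least $1/4$, and whatever is returned is a packet of level $j+1$ over $Q$. ∎

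## Renewing the Frame

Suppose a frame $H$ is given as a sum of at most $d^5$ terms $vv^T$, whose vectors can be regenerated and have $O(\beta)$-bit coordinates over a common denominator. We maintain a list of packets. Let $M$ be the sum of their matrices, and write
$$Q=W^{-6}H+M=\sum_iv_iv_i^T,$$
where the $v_i$ are the scaled vectors of $H$ and of the packets.

Step 1: Start with the empty list.

Step 2: For every $i$ and both signs, compute $c=G(\pm Q^{-1}v_i)$, rounding the argument to $\beta$ places. If all these rows have $\|c\|_{Q^{-1}}<1$, stop and return $H^+=d^6M$.

Step 3: Otherwise, append one row with $\|c\|_{Q^{-1}}\ge1$ as a packet of level 0.

Step 4: While the last $B$ packets have the same level, replace them by one packet of the next level. To do so, apply Lemma 4 over $W^{-6}H$ plus the matrices of the packets preceding them. Then go to Step 2.

**Lemma 5:** The list never holds more than $JB$ packets, and the procedure uses $(W\beta)^{O(1)}$ expected operations and calls. Its output has the form
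$$H^+=\sum_iw_ic_ic_i^T,\qquad c_i\in\mathcal C,\qquad \sum_iw_i\le W,$$
with at most $d^5$ terms and each $w_i$ a perfect square. It satisfies

$$\nu(u)\le\|u\|_{H^+}\le\sqrt W\,\nu(u). \tag{13}$$

Its terms can be regenerated without $H$.

**Proof:** Each packet is a packet over $W^{-6}H$ plus the matrices of its predecessors. Steps 3 and 4 preserve this property, because they change only the end of the list. Lemma 4 therefore always applies.

The numbers of packets at the different levels behave as the digits of a counter in base $B$. By Lemma 4, level $J-1$ never accumulates $B$ packets. Hence there are fewer than $B^J\le W$ insertions, and no more merges than insertions.

The list holds at most $JB$ packets, with at most $JBd\le d^5$ rows in all. The weights of $H^+$ are the squares $d^6\omega_j^2$. Their sum is at most $d^{11}\omega_{J-1}^2\le W$, which gives the right inequality in (13).

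Consider the final execution of Step 2. Each $u=\pm Q^{-1}v_i$ has $\|u\|_Q\le1$, and the row found for it has $\|c\|_{Q^{-1}}<1$. Since $|u|\le ZW^3$, the rounding error and the error in (6) together are less than 1. Thus $\gamma(u)\le2$. There are at most $2d^5$ vectors $v_i$, so every $c\in\mathcal C$ satisfies
$$c^TQ^{-1}c=\sum_i(c\cdot Q^{-1}v_i)^2\le8d^5 .$$
Using (4), we obtain for all $u$
$$\nu(u)^2\le8d^5\,u^TQu\le8d^5W^{-2}\nu(u)^2+8d^5\,u^TMu .$$
Since $8d^5W^{-2}\le1/2$, we get $\nu(u)^2\le16d^5u^TMu\le\|u\|_{H^+}^2$. Finally, $H^+$ involves only the packets, and these are read without $H$. ∎

## Relaxation in the Stored Metric

Put $\rho=1/(96dW)$. The complete algorithm is:

Step 1: Set $e=(0,2)$ and $H=I$.

Step 2: If $e=(z,t)$ has $t\ge4/\varepsilon$, stop and return $z/t$. Otherwise compute $H^+=\sum w_ic_ic_i^T$ by Lemma 5, and discard $H$. Put $\bar c=\sum w_ic_i/W$.

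Step 3: Starting from $u=0$, apply relaxation to the system

$$c\cdot u\le0\quad(c\in\mathcal C),\qquad \bar c\cdot u\le-1/W. \tag{14}$$

Specifically, let $\tilde u$ be $u$ rounded to $\beta$ places. If the row $G(\tilde u)$ or the row $\bar c$ is violated at $\tilde u$ by at least $2\rho$, call it $c$, replace $u$ by $u-\rho(H^+)^{-1}c$, and repeat. If more than $\rho^{-2}$ replacements are called for, stop and report that (1) is infeasible.

Step 4: Put $w=4W\tilde u$. Replace $e$ by $e+w$, set $H=9H^+$, and go to Step 2.

In Step 3 we store the exact sum of the rows used, and compute $\tilde u$ from it by Lemma 2. Rounding errors therefore do not accumulate. In Step 4 we retain the previous base point, which is needed to regenerate $H$.

**Proof of Theorem 1:** We show by induction that whenever Lemma 5 is invoked, $e$ is a base point and $H$ is a frame at $e$. Initially all slacks are at least 1 and $|u|/(2\sqrt d)\le\nu(u)\le|u|$, so this holds. Consider one pass through Steps 2–4. By (13), all rows of (14) have $(H^+)^{-1}$-norm at most 1.

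*A report of infeasibility is correct.* Suppose $x^*$ solves (1), and let $v=(x^*,1)$. Then $c\cdot v\le0$ for all $c\in\mathcal C$. By (13),
$$\|v\|_{H^+}^2=\sum_iw_i(c_i\cdot v)^2\le\|v\|_{H^+}\,(-W\bar c\cdot v).$$
A positive multiple $v^*$ of $v$ therefore solves (14) and has $\|v^*\|_{H^+}\le1$.

Each row used in Step 3 is violated at $u$ by at least $\rho$. Each replacement thus reduces $\|u-v^*\|_{H^+}^2$ by at least $2\rho^2-\rho^2=\rho^2$. At most $\rho^{-2}$ replacements can be called for.

*The move.* Whether or not (1) is feasible, each row used has $c\cdot u\ge-1/W$. A replacement therefore increases $\|u\|_{H^+}^2$ by at most $2\rho/W+\rho^2$. Hence $\|u\|_{H^+}^2\le192d+1$ throughout, and $\|\tilde u\|_{H^+}\le d$.

If Step 4 is reached, then $\gamma(\tilde u)\le3\rho$ by (6), and $\bar c\cdot\tilde u\le-1/W+2\rho$. Thus $\gamma(w)\le1/(8d)$ and $\bar c\cdot w\le-3$. Since $\bar c\in\operatorname{conv}\mathcal C$, the unrounded rows satisfy

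$$-4dW\le\hat c\cdot w\le\frac1{8d}\ \text{ for every row},\qquad \hat c\cdot w\le-\frac32\ \text{ for some row}. \tag{15}$$

The move multiplies each slack by $1-\hat c\cdot w$, so all slacks remain positive.

*The number of moves.* Consider the Macbeath region at $e$, translated to the origin:
$$D(e)=\{y:\ |\hat c\cdot y|\le1\text{ for every row}\}.$$
For $y\in D(e)$ and $|\lambda|\le1$, (15) gives
$$\Big|\hat c\cdot\Big(\big(1-\tfrac1{4d}\big)y+\lambda w\Big)\Big|\le1-\tfrac1{4d}+|\hat c\cdot w|\le1-\hat c\cdot w .$$
Thus $D(e+w)$ contains both sets $(1-\frac1{4d})(D(e)\pm w)$. They are disjoint by the last part of (15). Consequently
$$\operatorname{vol}D(e+w)\ge2\big(1-\tfrac1{4d}\big)^d\operatorname{vol}D(e)\ge\tfrac32\operatorname{vol}D(e).$$

Initially $D(e)\supseteq[-\frac12,\frac12]^d$. The rows $\pm z_j-t\le0$ always give $D(e)\subseteq[-t,t]^d$. So as long as $t<4/\varepsilon$, at most $2d\log(8/\varepsilon)$ moves have been made. All slacks are then at least
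$$\big(1-\tfrac1{8d}\big)^{2d\log(8/\varepsilon)}\ge\varepsilon/8 .$$
The new point therefore either stops the algorithm or is a base point.

*The new frame.* In the latter case, let $\nu'$ be the norm at the new base point. By (15), and allowing for the rounding factors in $[1,2]$, we have $\nu/(10dW)\le\nu'\le3\nu$. By (13),
$$\nu'(u)\le3\|u\|_{H^+}\le30dW^{3/2}\nu'(u)\le W^2\nu'(u).$$
Thus $9H^+$ is a frame, and the induction is complete.

*Time and storage.* At any moment we hold at most two base points and two lists of packets. A matrix entry is computed by running through at most $2d^5$ rows. Each row is either stored or obtained by one application of Lemma 1, which uses no matrix. Subroutines are therefore nested to a bounded depth, however many moves have been made. The matrix entries have $O(\beta)$ bits over a common denominator, as Lemma 2 requires.

The storage is thus $O(JBd\beta)$ bits. Substituting
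$$B=O\big(J^2n^{1/J}\log n\,\log(mn)\big),\qquad \beta=O\big(J\log(n/\varepsilon)\big)$$
gives (2). There are $O(d\log(1/\varepsilon))$ passes, each of expected cost $(W\beta)^{O(1)}=n^{O(J)}(\log(1/\varepsilon))^{O(1)}$. The random choices affect the running time but never the correctness of the answer. ∎

## Further Suggestions

### Sparse Rows

The proof counts only the distinct rows that remain after truncation, and $\beta$ does not depend on $m$. The original system may therefore be infinite, with $f$ defined as a supremum.

Suppose each $a_i$ has at most $\ell\ge1$ nonzero entries. Then at most $(n2^{\beta+2})^{\ell+1}$ truncated rows exist. Provided this number is at most $2^n$, Theorem 1 applies. For fixed $J$ the time is polynomial, and the storage is $O(\ell\,n^{1+1/J}\log n\,\log^2(n/\varepsilon))$ bits. Taking tangent planes as the rows, this covers any family of suitably scaled Lipschitz convex inequalities, each involving at most $\ell$ variables.

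### Limits of the Method

The exponent in the running time is large, and we make no claim of practical speed. We do not know whether the factor $n^{\delta}$ can be removed while keeping polynomial time, or whether randomization is needed.

The number of constraints enters through the count of bad targets in Lemma 4. A general convex function may need $2^{\Omega(n)}$ affine pieces, and then this count gives no saving. The question of Woodworth and Srebro for arbitrary convex functions is not settled here.

## References

1. Agmon, S. "The Relaxation Method for Linear Inequalities." Canadian Journal of Mathematics 6 (1954), pp. 382-392.

2. Allen-Zhu, Z. "How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD." NeurIPS, 2018.

3. Awerbuch, B., and Kleinberg, R. "Online Linear Optimization and Adaptive Routing." Journal of Computer and System Sciences 74 (2008), pp. 97-114.

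4. Bentley, J. L., and Saxe, J. B. "Decomposable Searching Problems I: Static-to-Dynamic Transformation." Journal of Algorithms 1 (1980), pp. 301-358.

5. Berkowitz, S. J. "On Computing the Determinant in Small Parallel Time Using a Small Number of Processors." Information Processing Letters 18 (1984), pp. 147-150.

6. Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., and Bach, F. "Learning with Differentiable Perturbed Optimizers." NeurIPS, 2020.

7. Blanchard, M. "Gradient Descent Is Pareto-Optimal in the Oracle Complexity and Memory Tradeoff for Feasibility Problems." FOCS, 2024.

8. Blanchard, M., Zhang, J., and Jaillet, P. "Memory-Constrained Algorithms for Convex Optimization via Recursive Cutting-Planes." NeurIPS, 2023.

9. Chen, X., and Peng, B. "Memory-Query Tradeoffs for Randomized Convex Optimization." FOCS, 2023.

10. Dadush, D., Végh, L. A., and Zambelli, G. "Rescaling Algorithms for Linear Conic Feasibility." arXiv:1611.06427.

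11. Drezner, Z. "New Method for Linear Programming Is Faster than Simplex for a Certain Class of Problems." Working Paper No. 209, Graduate School of Business Administration, The University of Michigan, 1980.

12. Goffin, J.-L. "On the Non-Polynomiality of the Relaxation Method for Systems of Linear Inequalities." Mathematical Programming 22 (1982), pp. 93-103.

13. Khachian, L. G. "A Polynomial Algorithm in Linear Programming." Soviet Mathematics Doklady 20 (1979), pp. 191-194.

14. Liu, Y., Nguyen, H.-A., and Yang, J. "Numerical Linear Algebra in Linear Space." arXiv:2507.02433.

15. Macbeath, A. M. "A Theorem on Non-Homogeneous Lattices." Annals of Mathematics 56 (1952), pp. 269-293.

16. Marsden, A., Sharan, V., Sidford, A., and Valiant, G. "Efficient Convex Optimization Requires Superlinear Memory." COLT, 2022.

17. Motzkin, T., and Schoenberg, I. J. "The Relaxation Method for Linear Inequalities." Canadian Journal of Mathematics 6 (1954), pp. 393-404.

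18. Woodworth, B., and Srebro, N. "Open Problem: The Oracle Complexity of Convex Optimization with Limited Memory." COLT, 2019.
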